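\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\N{\mathbb N}
\def\oR{\overline{\R}}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\def\ox{\bar x}
\def\ov{\bar v}
\def\oz{\bar z}
\def\dom{\operatorname{dom}}
\def\dist{\operatorname{dist}}
\def\qua{\operatorname{quad}}
\def\nn{\|\cdot\|}

\title{\bf Generalized Twice Differentiability and Quadratic Bundles without Prox-Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small{\bf Abstract}. Khanh, Mordukhovich, Phat and Viet proved that prox-regular functions on $\R^n$ have nonempty quadratic bundles, and they characterized generalized twice differentiability of such functions through Moreau envelopes. We remove prox-regularity from both theorems. Every proper lower semicontinuous function on a separable $2$-smooth Banach space is generalized twice differentiable on a dense part of its regular subgradient graph, and its quadratic bundle is nonempty at every proximal subgradient. No other separable Banach space has these properties. In $\R^n$ we obtain a necessary and sufficient condition for nonemptiness, identify the quadratic minorants of the bundle with the limiting subhessians, and prove the envelope characterization for an optimal range of parameters.\\[1ex]
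{\bf Mathematics Subject Classification (2020)} 49J52, 49J53, 46G05, 90C31}

\section{Introduction}

A function is {\em generalized twice differentiable} at a point for a subgradient if its second-order difference quotients epi-converge to a quadratic form that may equal $\infty$ off a subspace. The limits of these forms along nearby primal-dual pairs make up the {\em quadratic bundle}, introduced by Rockafellar \cite{roc}. Bundles have since been used to describe variational convexity and tilt stability \cite{dsw,kmpv2}, the Aubin property of KKT mappings \cite{go}, and convexity \cite{pr}. A condition imposed on all members of a bundle says nothing when the bundle is empty, so existence is a basic question.

Khanh, Mordukhovich, Phat and Viet \cite{kmpv} answered it for {\em prox-regular} functions on $\R^n$. Building on Poliquin and Rockafellar \cite{genhes}, they showed that generalized twice differentiability of such a function amounts to twice differentiability of its Moreau envelope \cite[Theorem~5.8]{kmpv}. They deduced that it holds on a locally dense subset of the subgradient graph \cite[Theorem~6.1]{kmpv} and that the bundle is nonempty \cite[Theorem~6.11]{kmpv}. Their proofs use the $\mathcal C^{1,1}$ property of the envelope, which is lost without prox-regularity.

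In infinite dimensions, the closest results concern convex functions. Kato \cite{kato} obtained generalized second derivatives on a dense part of the subgradient graph of a convex function on a separable Hilbert space. Wang \cite{wang} recently settled a long-standing problem, discussed in \cite{bn,dgz}, by showing that continuous convex functions on a separable Banach space have second-order G\^ateaux expansions on dense sets exactly when the space is {\em $2$-smooth}. This class of spaces contains Hilbert spaces and the spaces $L^p$ and $W^{m,p}$ for $2\le p<\infty$.

Here the function is only assumed to be proper and {\em lower semicontinuous} (l.s.c.). On a separable $2$-smooth space, we show that near any point where the function has a second-order lower support there are points of generalized twice differentiability at which the second subderivative almost dominates that support (Theorem~\ref{thm:dense}). Hence the bundle is nonempty at every proximal subgradient, and more generally at every limit of proximal subgradients with a common constant (Theorem~\ref{thm:main}). In $\R^n$ the latter condition is also necessary (Theorem~\ref{thm:finite}). Applied to concave functions, the density theorem gives the existence part of Wang's theorem. We use a result of \cite{wang} only to show that $2$-smoothness cannot be weakened.

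The density proof has to work without Alexandrov's theorem. We enlarge a quadratic lower support step by step, almost maximizing a bounded numerical measure of its size. If the difference quotients failed to converge at the limit point, a barrier would produce a further enlargement at a much smaller cost. Near-maximization as a route to differentiability goes back to Preiss \cite{preiss}. Wang \cite{wang} optimizes a weighted sum of directional values of second-order supports of a convex function. The barrier is modeled on the one in Hopf's maximum principle. Without convexity the limit form may be unbounded, and its domain need not be dense. Our estimates are therefore made uniform in the size of the support.

Section~\ref{sec:prel} fixes the definitions. Section~\ref{sec:env} proves the envelope characterization without prox-regularity, in Hilbert spaces and in $\R^n$. Section~\ref{sec:dense}, which is independent of it, contains the density theorem. Section~\ref{sec:quad} treats quadratic bundles and the sharpness of the assumptions, and Section~\ref{sec:concl} lists what remains open.

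\section{Preliminaries from Variational Analysis}\label{sec:prel}

Throughout, $X$ is a real Banach space and $f\colon X\to\oR:=\R\cup\{\infty\}$ is proper and l.s.c. Open and closed balls are written $B(x,r)$ and $\overline B(x,r)$, and $\iota_S$ is the indicator function of $S$. Convergence is in norm unless stated otherwise. We say that $(x_k,v_k)\to(x,v)$ {\em $f$-attentively} in $X\times X^*$ if also $f(x_k)\to f(x)$.

Functions $F_k$ {\em epi-converge} to $F$ if, for each $h$, we have $\liminf F_k(h_k)\ge F(h)$ for all $h_k\to h$, and $F_k(h_k)\to F(h)$ for some $h_k\to h$, called a {\em recovery sequence}. The convergence is in the sense of {\em Mosco} if the first requirement also holds for weakly convergent sequences. Limits as $t\downarrow0$ are understood along every sequence $t_k\downarrow0$. For $x\in\dom f$ and $v\in X^*$, put
$$
\Delta_t^2f(x|v)(h):=\frac{f(x+th)-f(x)-t\la v,h\ra}{t^2/2},\qquad
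d^2f(x|v)(h):=\liminf_{t\downarrow0,\;h'\to h}\Delta_t^2f(x|v)(h').
$$
A quadratic form and its symmetric bilinear form share one letter, so that $A(h)=A(h,h)$. The continuous quadratic forms on $X$ make up the space $\mathcal Q$, normed by $\sup_{\|h\|\le1}|A(h)|$. In $\R^n$ the following notions are those of \cite{kmpv}.

\begin{Definition}
A {\em generalized quadratic form} is an l.s.c.\ function $q\colon X\to\oR$ whose domain is a linear subspace on which $q$ is a quadratic form. We call $f$ {\em generalized twice differentiable} at $x$ for $v$, and write $(x,v)\in\Omega_f$, if $\Delta_t^2f(x|v)$ epi-converges to a generalized quadratic form as $t\downarrow0$. The {\em quadratic bundle} $\qua f(\ox|\ov)$ consists of the generalized quadratic forms that are epi-limits of $\frac12d^2f(x_k|v_k)$ for pairs $(x_k,v_k)\in\Omega_f$ converging $f$-attentively to $(\ox,\ov)$.
\end{Definition}

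A functional $v$ is a {\em regular subgradient} at $x\in\dom f$ if $f(x+h)\ge f(x)+\la v,h\ra+o(\|h\|)$. It is a {\em proximal subgradient with constant $r>0$} if
\begin{equation}\label{prox}
f(x+h)\ge f(x)+\la v,h\ra-\tfrac r2\|h\|^2
\end{equation}
for all $h$ near $0$. If $f$ is prox-regular at $x$ for $v$, then $v$ is a proximal subgradient. The same is true if $(x,v)\in\Omega_f$. Indeed, $d^2f(x|v)(0)=0$ gives $\delta>0$ with $\Delta_t^2f(x|v)(h)\ge-1$ for $\|h\|=\delta$ and $t\le\delta$, which is \eqref{prox} with $r=\delta^{-2}$.

A form $A\in\mathcal Q$ is a {\em subhessian} of $f$ at $x$ for $v$ if
$$
f(x+h)\ge f(x)+\la v,h\ra+\tfrac12A(h)+o(\|h\|^2).
$$
Limits in $\mathcal Q$ of subhessians along pairs converging $f$-attentively to $(\ox,\ov)$ are {\em limiting subhessians} at $\ox$ for $\ov$; see \cite{ip}.

The next lemma is known for nonnegative forms \cite[Chapter~11]{dm} and in $\R^n$ \cite[Proposition~6.2]{kmpv}.

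\begin{Lemma}\label{lem:compact}
Let $X$ be separable, and let $q_k\ge-r\nn^2$ be generalized quadratic forms. Then a subsequence epi-converges, and each such limit is a generalized quadratic form.
\end{Lemma}
\begin{proof}
Any sequence of functions on a separable metric space has an epi-convergent subsequence \cite[Theorem~8.5]{dm}. Its limit $q$ is l.s.c.\ and satisfies $q\ge-r\nn^2$, $q(0)=0$, and $q(sh)=s^2q(h)$ for $s\ne0$. Recovery sequences for $h,g\in\dom q$ give
$$
q(h+g)+q(h-g)\le2q(h)+2q(g).
$$
Thus $\dom q$ is a subspace. The same inequality for $(h\pm g)/2$ shows that equality holds. By the Jordan--von Neumann argument, $q(h,g):=\frac12[q(h+g)-q(h)-q(g)]$ is biadditive on $\dom q$. The additive function $s\mapsto q(sh,g)$ is bounded below on $[0,1]$, hence linear.
\end{proof}

\section{Generalized Twice Differentiability via Nonsmooth Moreau Envelopes}\label{sec:env}

In this section $X$ is a Hilbert space and $e_\lambda f(z):=\inf_x\{f(x)+\frac1{2\lambda}\|x-z\|^2\}$. Fix $\ox\in\dom f$ and $\ov\in X$, and let
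$$
\bar\lambda:=\sup\Big\{\mu>0\;\Big|\;f(\ox+h)\ge f(\ox)+\la\ov,h\ra-\frac1{2\mu}\|h\|^2\ \text{ for all }h\in X\Big\},\qquad\sup\emptyset:=0.
$$
If $f$ is prox-bounded, i.e., has a quadratic minorant, then $\bar\lambda>0$ exactly when $\ov$ is a proximal subgradient at $\ox$. For such $f$ the condition $\bar\lambda>0$ is therefore {\em necessary} for generalized twice differentiability.

The envelope need not be differentiable on a neighborhood of the point of interest, so we use its Clarke subdifferential $\bar\partial$. A function $e$ that is Lipschitz near $\oz$ is {\em twice differentiable at $\oz$ in the extended sense} if there are $\bar y\in X$ and a bounded self-adjoint operator $S$ such that
$$
(y_k-\bar y)/t_k\to Su\quad\text{whenever }t_k\downarrow0,\ u_k\to u,\ y_k\in\bar\partial e(\oz+t_ku_k).
$$
For $\mathcal C^1$ functions on $\R^n$ this is classical twice differentiability; compare \cite[Chapter~13]{rw}.

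\begin{Theorem}\label{thm:env}
Let $0<\lambda<\bar\lambda$ and $\oz:=\ox+\lambda\ov$.
\begin{itemize}
\item[\rm\bf(i)] If $e_\lambda f$ is twice differentiable at $\oz$ in the extended sense, then $(\ox,\ov)\in\Omega_f$, and the functions $\Delta_t^2f(\ox|\ov)+\lambda^{-1}\nn^2$ Mosco converge.
\item[\rm\bf(ii)] If $(\ox,\ov)\in\Omega_f$ and the functions $\Delta_t^2f(\ox|\ov)+r\nn^2$ Mosco converge for some $r<\lambda^{-1}$, then $e_\lambda f$ is twice differentiable at $\oz$ in the extended sense.
\end{itemize}
\end{Theorem}
\begin{proof}
Put $g_t:=\frac12\big(\lambda\Delta_t^2f(\ox|\ov)+\nn^2\big)$. Then $g_t(0)=0$ and $g_t\ge\frac c2\nn^2$ with $c>0$ independent of $t$. The convex conjugates thus satisfy $0\le g_t^*\le\frac1{2c}\nn^2$ and are equi-Lipschitz on bounded sets. Expanding the square in the definition of $e_\lambda f$ gives
\begin{equation}\label{conj}
e_\lambda f(\oz+tu)=f(\ox)+\frac\lambda2\|\ov\|^2+t\la\ov,u\ra+\frac{t^2}\lambda\Big(\frac12\|u\|^2-g_t^*(u)\Big).
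\end{equation}
Hence extended twice differentiability at $\oz$ means that, for some bounded self-adjoint $T$ (namely $I-\lambda S$),
\begin{equation}\label{T}
h_k\to Tu\quad\text{whenever }t_k\downarrow0,\ u_k\to u,\ h_k\in\partial g_{t_k}^*(u_k).
\end{equation}
Let $M_t(u,\ve):=\{h\mid\la u,h\ra-g_t(h)\ge g_t^*(u)-\ve\}$ for $\ve>0$. These sets are nonempty, and they are uniformly bounded when $u$ and $\ve$ are bounded.

{\bf(i)} Integrating \eqref{T} along $[0,u]$ gives $g_t^*(u)\to\frac12\la Tu,u\ra$, so $T\ge0$. Let $\frac12Q$ be the conjugate of this limit. Then $Q$ is a generalized quadratic form: its domain is the range of $T^{1/2}$, and $Q(T^{1/2}y)=\|y\|^2$ for $y\perp\ker T$.

Fix $t_k\downarrow0$. If $h_k\to h$ weakly, the inequalities $g_{t_k}(h_k)\ge\la u,h_k\ra-g_{t_k}^*(u)$, $u\in X$, yield $\liminf g_{t_k}(h_k)\ge\frac12Q(h)$.

To obtain recovery sequences, take $u\in X$ and $h_k\in M_{t_k}(u,k^{-2})$. Then $h_k$ is a $k^{-2}$-subgradient of $g_{t_k}^*$ at $u$. The Br\o ndsted--Rockafellar theorem gives $u_k$ and $h_k'\in\partial g^*_{t_k}(u_k)$ within $1/k$ of $u$ and $h_k$, respectively. By \eqref{T}, $h_k\to Tu$, and so
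$$
g_{t_k}(h_k)=\la u,h_k\ra-g^*_{t_k}(u)+o(1)\to\tfrac12\la Tu,u\ra=\tfrac12Q(Tu).
$$
Every $h\in\dom Q$ is a limit of vectors $Tu_j$ with $Q(Tu_j)\to Q(h)$. Since upper epi-limits are l.s.c., $h$ has a recovery sequence too. Thus $g_t$ Mosco converges to $\frac12Q$, and $\Delta_t^2f(\ox|\ov)$ epi-converges to $(Q-\nn^2)/\lambda$.

{\bf(ii)} The form $Q:=\lambda d^2f(\ox|\ov)+\nn^2\ge c\nn^2$ is l.s.c., so it makes $\dom Q$ a Hilbert space. By the Riesz theorem, $\la u,\cdot\ra-\frac12Q$ has a unique maximizer $Tu$, and $T$ is linear, bounded and self-adjoint.

Let $t_k\downarrow0$, $u_k\to u$, and $h_k\in M_{t_k}(u_k,1/k)$. Consider any subsequence along which $h_k\to h$ weakly and $\|h_k\|^2\to\|h\|^2+\sigma$, where $\sigma\ge0$. Comparison with a recovery sequence for $Tu$ and the assumed Mosco convergence give
$$
\la u,Tu\ra-\tfrac12Q(Tu)\le\la u,h\ra-\tfrac12Q(h)-\tfrac12(1-\lambda r)\sigma.
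$$
Hence $h=Tu$ and $\sigma=0$. It follows that $h_k\to Tu$ in norm for every choice of the $h_k$.

To deduce \eqref{T}, it suffices to show that each $h\in\partial g_t^*(u)$ lies in the closed convex hull of $M_t(u,\ve)$. Given $d\in X$, take $h_s\in M_t(u+sd,s^2)$. For small $s>0$ we have $h_s\in M_t(u,\ve)$, and
$$
s\la h,d\ra\le g_t^*(u+sd)-g_t^*(u)\le s\la h_s,d\ra+s^2.
$$
Thus $\la h,d\ra\le\sup\{\la h',d\ra\mid h'\in M_t(u,\ve)\}$, and separation completes the proof.
\end{proof}

\begin{Corollary}\label{cor:env}
Let $X=\R^n$. For each $\lambda\in(0,\bar\lambda)$ the following are equivalent:
\begin{itemize}
\item[\rm\bf(i)] $(\ox,\ov)\in\Omega_f$.
\item[\rm\bf(ii)] $e_\lambda f$ is twice differentiable at $\ox+\lambda\ov$ in the extended sense.
\item[\rm\bf(iii)] $e_\lambda f$ has a second-order Taylor expansion at $\ox+\lambda\ov$.
\end{itemize}
\end{Corollary}
\begin{proof}
Mosco convergence and epi-convergence coincide in $\R^n$, so (i) and (ii) are equivalent. By \eqref{conj}, (iii) says that $g_t^*$ converges to a quadratic form locally uniformly, or equivalently, by convexity, pointwise. This follows from \eqref{T}, as seen above. It implies \eqref{T} because subgradients of pointwise convergent finite convex functions converge to the gradient of a differentiable limit \cite[Theorem~24.5]{ca}.
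\end{proof}

If $f$ is prox-regular and prox-bounded, then $e_\lambda f$ is $\mathcal C^{1,1}$ near $\ox+\lambda\ov$ for small $\lambda$, and we recover the equivalence in \cite[Theorem~5.8]{kmpv}. In general neither the type of differentiability nor the range of $\lambda$ can be improved.

\begin{Example}
Let $X=\R$ and $\ox=\ov=0$.

{\bf(a)} Take $f=\iota_S$ with $S=\{0\}\cup\{\pm1/k\mid k\in\N\}$. The sets $S/t$ converge to $\R$, so $(0,0)\in\Omega_f$. Yet every envelope $\dist^2(\cdot,S)/(2\lambda)$ has kinks accumulating at $0$.

{\bf(b)} Let $f(1)=-1$ and $f=0$ elsewhere. Then $(0,0)\in\Omega_f$ and $\bar\lambda=1/2$, while $e_{1/2}f(z)=\min\{0,z^2-2z\}$ has a kink at $0$. This function is $r$-level prox-regular at $0$ for $0$ for every $r>0$. So the interval $(0,1/r)$ in \cite[Theorem~5.8]{kmpv} needs an additional restriction, such as $\lambda<\bar\lambda$.
\end{Example}

The corollary yields an Alexandrov theorem for all l.s.c.\ functions on $\R^n$. A related result for distance functions and normal bundles of closed sets is in \cite{ks}.

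\begin{Corollary}
Let $X=\R^n$. Up to a set of $n$-dimensional Hausdorff measure zero, $\Omega_f$ is the whole graph of the proximal subdifferential of $f$.
\end{Corollary}
\begin{proof}
For $j,r\in\N$, put $f_j:=f+\iota_{\overline B(0,j)}$. Let $E_{jr}$ consist of the pairs $(x,v)$ with $x\in\dom f$ and $\|x\|<j$ for which $f_j$ satisfies \eqref{prox} for all $h$. Since each $f_j$ is bounded below, these sets cover the graph. On $E_{jr}$ we have $\la v-v',x-x'\ra\ge-r\|x-x'\|^2$, so $(x,v)$ is a Lipschitz function of $z=x+\lambda v$, where $\lambda:=1/(2r)$. If $E_{jr}\ne\emptyset$, then $\frac1{2\lambda}\nn^2-e_\lambda f_j$ is finite and convex. By Alexandrov's theorem it has a second-order expansion at almost every $z$. Corollary~\ref{cor:env} now shows that $E_{jr}\setminus\Omega_f$ is a Lipschitz image of a null set.
\end{proof}

\section{Density of Generalized Twice Differentiability}\label{sec:dense}

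Call $X$ {\em $2$-smooth} if it has an equivalent norm whose square has a Lipschitz derivative. This is the same as having martingale type $2$; see \cite[Remark~1.2]{wang}. In this section $X$ is separable and $2$-smooth, and it carries such a norm.

Let $Y$ be the space of $\mathcal C^1$ functions $\psi\colon X\to\R$ such that
$$
\|\psi\|_Y:=\max\big\{\sup|\psi|,\ \sup\|D\psi\|,\ \operatorname{Lip}D\psi\big\}<\infty
$$
and such that, at every $x$, the quotients $\Delta_t^2\psi(x|D\psi(x))$ converge pointwise to a member of $\mathcal Q$. These quotients are bounded in absolute value by $\|\psi\|_Y\nn^2$, which implies that $Y$ is complete. It is also stable under composition with continuous affine maps of $X$.

\begin{Lemma}\label{lem:Y}
The space $Y$ has the following properties.
\begin{itemize}
\item[\rm\bf(i)] There is $b\in Y$ with $0\le b\le1$, $b(0)=1$, and $b=0$ outside $B(0,1)$.
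\item[\rm\bf(ii)] If $F\colon X\to\oR$ is proper, l.s.c.\ and bounded below, then $F+\psi$ attains its minimum for some $\psi\in Y$ of arbitrarily small norm.
\item[\rm\bf(iii)] If $\psi\in Y$ and $(x,v)\in\Omega_{f+\psi}$, then $(x,v-D\psi(x))\in\Omega_f$. The two second subderivatives differ by a member of $\mathcal Q$ of norm at most $\|\psi\|_Y$.
\end{itemize}
\end{Lemma}
\begin{proof}
The second-order quotients of a function with Lipschitz derivative are equi-Lipschitz on bounded sets. Those of $\psi\in Y$ therefore converge along all convergent sequences of arguments, which proves (iii).

For (i) we use a known averaging construction; see \cite{mpvz} and \cite[Lemma~2.7]{wang}. Composing $\nn^2$ with a cutoff gives $b_0\colon X\to[0,1]$ with Lipschitz derivative, equal to $1$ on $B(0,1/4)$ and to $0$ outside $B(0,1/2)$. Take vectors $e_j$ with dense span and $\sum\|e_j\|<1/4$, and independent random variables $\zeta_j$ with a smooth density supported in $[-1,1]$. Put $b(x):=\mathbb E\,b_0(x+\sum\zeta_je_j)$. Then $Db$ is bounded and Lipschitz. Being a convolution there, $b$ is smooth on each $x+\operatorname{span}\{e_1,\dots,e_m\}$. Its quotients thus converge to a bounded quadratic form on a dense subspace, and hence everywhere by the equi-Lipschitz property.

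Assertion (ii) is the Deville--Godefroy--Zizler principle \cite[Lemma~I.2.5]{dgz}. It holds for every Banach space of bounded continuous functions that is stable under dilations, contains a nonzero function with bounded support, and has a translation-invariant norm dominating the supremum norm.
\end{proof}

For $A\in\mathcal Q$ with $A\ge-\frac12\nn^2$, write $[h]=[h]_A:=(A(h)+\|h\|^2)^{1/2}$. Then
\begin{equation}\label{gauge}
\|h\|^2\le2[h]^2,\qquad|A(h)|\le[h]^2,\qquad[h+g]^2\le4[h]^2+4[g]^2,\qquad|A(h,g)|\le4[h][g].
\end{equation}
The first two estimates are immediate. The third follows from $A(h+g)\le2A(h)+2A(g)+\frac12\|h-g\|^2$, and the fourth by polarization with $[h]=[g]=1$. In particular $[h+g]\le2[h]+2[g]$.

The next lemma says that if a function stays above a quadratic support by a definite amount near $w$, then the support can be enlarged in the direction $w$. The gain is any prescribed multiple of the loss, and no constant depends on the size of $A$.

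\begin{Lemma}\label{lem:barrier}
Let $w\ne0$ and $\eta\in(0,1]$. There is $C\ge1$ such that, for all $K\in\N$ and $\theta\in(0,1]$, some $\gamma>0$ has the following property. Suppose that $A\in\mathcal Q$, $A\ge-\frac12\nn^2$, $[w]\le1$, and that $F\colon X\to\oR$ is l.s.c.\ with
$$
F(0)=0,\qquad F\ge A-\gamma[\cdot]^2\ \text{ on }X,\qquad F\ge A(w)+\eta\ \text{ on }B(w,\eta).
$$
Then there are $a\in[\gamma,\theta]$, $z\in\dom F$, $y,\xi\in X^*$, $\varphi\in Y$, and $A'\in\mathcal Q$ such that, with
$$
R(g):=(F+\varphi)(z+g)-(F+\varphi)(z)-y(g),
$$
we have:
\begin{itemize}
\item[\rm\bf(i)] $\|z\|\le C$, $|F(z)|\le C$, $\|\varphi\|_Y\le Ca$, $\xi(w)=1$, and $|y(g)|+|\xi(g)|\le C[g]$ for all $g$.
\item[\rm\bf(ii)] $R\ge A-Ca[\cdot]^2$ on $X$.
\item[\rm\bf(iii)] $R(g)\ge A'(g)+o(\|g\|^2)$ as $g\to0$, and $A'\ge A-Ca[\cdot]^2+Ka\,\xi^2$.
\end{itemize}
\end{Lemma}
\begin{proof}
The constants $C_1,C_2,c$ below are independent of $A,F,K,\theta$. Fix $\ell\in X^*$ with $\ell(w)=1$, and put $\pi h:=h-\ell(h)w$ and $\delta:=\eta/200$. Fix a smooth $\chi\colon\R\to[0,1]$ with $\chi(0)=1$ that vanishes outside $(-1,1)$. Define
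$$
\beta(h):=b(\pi h/\delta),\qquad\kappa(h):=\chi\big(A(\pi h/\delta)\big),\qquad\rho:=\ell-7+4\beta+4\kappa.
$$
Then $\beta\in Y$, $\kappa$ is $\mathcal C^\infty$, $\rho(0)=1$, and $\rho(h+sw)=\rho(h)+s$. By \eqref{gauge} and $[\pi g]\le2[g]+2|\ell(g)|$, there is $C_1\ge\|\beta\|_Y$ such that
\begin{equation}\label{der}
|\ell(g)|+|D\kappa(h)g|+|D\rho(h)g|\le C_1[g],\qquad|D^2\kappa(h)(g,g)|\le C_1[g]^2\qquad\text{if }[h]\le18.
\end{equation}

Consider the closed set $W:=\{h\mid\rho(h)\ge0,\ \ell(h)\le1+\delta\}$, which contains $0$. On $W$ we have $0\le\rho\le\ell+1\le3$ and $4\beta+4\kappa\ge5$. Hence $\beta$ and $\kappa$ are both positive there, which gives $[\pi h]\le2\delta$ and $[h]\le8$. Thus $E:=F-A\ge-64\gamma$ on $W$. If $h\in W$ and $\ell(h)\ge1$, then $[h-w]\le6\delta$, so $\|h-w\|<\eta$ and $A(h)-A(w)\le48\delta+36\delta^2<\eta/2$. Therefore
\begin{equation}\label{cap}
E(h)\ge\eta/2\quad\text{for }h\in W\text{ with }\ell(h)\ge1.
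\end{equation}

Set $N:=6K+1$, define $\tau$ by $\tau N3^N=\min\{\theta,\eta/2\}$, and let $\gamma:=\tau/132$. By Lemma~\ref{lem:Y}(ii), there is $\psi\in Y$ with $\|\psi\|_Y\le\gamma$ such that $E-\tau\rho^N+\psi$ attains its minimum over $W$ at some $z$. Comparison with $0$ gives
$$
E(z)-\tau\rho(z)^N\le-\tau+2\gamma<0.
$$
Consequently $\tau\rho(z)^N\ge\tau-66\gamma=\tau/2$, and so $\rho(z)\ge1/2$. With $a:=\tau N\rho(z)^{N-1}\ge\tau\rho(z)^N$ we get
$$
\gamma\le a\le\min\{\theta,\eta/2\},\qquad-1\le E(z)<a.
$$
By \eqref{cap}, $\ell(z)<1$. In view of \eqref{der}, it follows that $z+g\in W$ whenever $[g]\le c:=\min\{1,\delta/C_1\}$.

Now put
$$
\xi:=D\rho(z),\qquad\varphi:=\psi-4a\beta,\qquad\zeta:=a\big(\ell+4D\kappa(z)\big),\qquad y:=2A(z,\cdot)+\zeta.
$$
The bounds above give (i) with a constant independent of $A,F,K,\theta$. Moreover,
\begin{equation}\label{RA}
R(g)-A(g)=(E+\varphi)(z+g)-(E+\varphi)(z)-\zeta(g).
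\end{equation}
For $[g]\le c$, the minimality of $z$ turns this into
\begin{equation}\label{near}
R(g)-A(g)\ge P(g)+4a\big(\kappa(z+g)-\kappa(z)-D\kappa(z)g\big),
\end{equation}
where $P(g):=\tau\rho(z+g)^N-\tau\rho(z)^N-a\big(\rho(z+g)-\rho(z)\big)$. Convexity of $s^N$ on $[0,\infty)$ gives $P(g)\ge0$, so $R(g)-A(g)\ge-2C_1a[g]^2$. For $[g]>c$, \eqref{RA} gives
$$
R(g)-A(g)\ge-\gamma[z+g]^2-a-2\|\varphi\|_Y-|\zeta(g)|\ge-C_2a\big(1+[g]+[g]^2\big)\ge-3C_2c^{-2}a[g]^2.
$$
This proves (ii). Finally, $P(g)=\frac{a(N-1)}{2\rho(z)}\xi(g)^2+o(\|g\|^2)$, and $\frac{N-1}{2\rho(z)}\ge K$. By \eqref{near}, assertion (iii) holds for
$$
A'(g):=A(g)+2aD^2\kappa(z)(g,g)+\frac{a(N-1)}{2\rho(z)}\,\xi(g)^2.
$$
We take for $C$ the largest of the constants obtained.
\end{proof}

We can now prove the density theorem.

\begin{Theorem}\label{thm:dense}
Let $X$ be separable and $2$-smooth, let $f\colon X\to\oR$ be proper and l.s.c., and let $\bar A$ be a subhessian of $f$ at $\ox$ for $\ov$. Then for every $\ve>0$ there is $(x,v)\in\Omega_f$ with
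$$
\|x-\ox\|+\|v-\ov\|+|f(x)-f(\ox)|<\ve\qquad\text{and}\qquad d^2f(x|v)\ge\bar A-\ve\nn^2.
$$
\end{Theorem}
\begin{proof}
Subtracting $\frac12\bar A(\cdot-\ox)$ from $f$, we may assume that $\bar A=0$. It suffices to take $\ve\le1/2$ and to obtain both estimates with $2\ve$.

\medskip\noindent{\bf Step 1: The iteration.}
Let $(O_i)_{i\in\N}$ be a base of nonempty open sets of $X$. For $m\colon X\to[0,\infty)$ put
$$
\Psi(m):=\ve\sum_{i=1}^\infty2^{-i}\min\Big\{1,\inf_{O_i}m\Big\}\in[0,\ve].
$$
A {\em state} is a quadruple $p=(x,v,\psi,s)\in\dom f\times X^*\times Y\times[0,\infty)$. Write
\begin{align*}
G_p(u)&:=e^s\Big(2\big[(f+\psi)(u)-(f+\psi)(x)-\la v,u-x\ra\big]+\|u-x\|^2\Big),\\
\dist(p,p')&:=\|x-x'\|+\|v-v'\|+|f(x)-f(x')|.
\end{align*}
A pair $(p,A)$ with $A\in\mathcal Q$ has the {\em profile} $m:=e^s(A+\nn^2)$ and, if $m\ge0$, the {\em value} $V:=\Psi(m)-s$.

We construct pairs $(p_k,A_k)$, with profiles $m_k$ and values $V_k$, and radii $\delta_k>0$. Put $U_k:=B(x_k,\delta_k)$ and $\alpha_k:=1-2^{-k-1}$. Once these data are chosen up to index $k$, call $(p,A)$ {\em $k$-admissible} if
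\begin{itemize}
\item[(a)] $\dist(p,p_k)<\delta_k$ and $\|\psi-\psi_k\|_Y\le s-s_k$;
\item[(b)] $G_p(u)\ge\alpha_jm_j(u-x)$ for all $u\in U_j$ and $0\le j\le k$;
\item[(c)] $m\ge m_k$, and $G_p(x+h)\ge m(h)+o(\|h\|^2)$ as $h\to0$.
\end{itemize}
Start with $p_0:=(\ox,\ov,0,0)$ and $A_0:=0$, so that $m_0=\nn^2$. Choose $\delta_0\le\ve$ so small that this pair is $0$-admissible.

Suppose that $(p_k,A_k)$ is $k$-admissible. Choose a $k$-admissible pair $(p_{k+1},A_{k+1})$ with $V_{k+1}\ge V_k$ and
\begin{equation}\label{max}
V\le V_{k+1}+2^{-k}\quad\text{for every $k$-admissible pair.}
\end{equation}
By (c) and $m_{k+1}\ge\nn^2$, there is a positive $\delta_{k+1}<\frac12\big(\delta_k-\dist(p_{k+1},p_k)\big)$ such that $G_{p_{k+1}}\ge\alpha_{k+1}m_{k+1}(\cdot-x_{k+1})$ on $U_{k+1}$. The new pair is then $(k+1)$-admissible, and $U_{k+1}\subset U_k$.

\medskip\noindent{\bf Step 2: The limit.}
The values $V_k\in[0,\ve]$ are nondecreasing, and $s_k\le\Psi(m_k)\le\ve$. By (a), $s_k\uparrow s_\infty\le\ve$ and $\psi_k\to\psi_\infty$ in $Y$, with $\|\psi_\infty-\psi_k\|_Y\le s_\infty-s_k$. The choice of the radii makes $(x_k,v_k,f(x_k))$ a Cauchy sequence. Let $x_k\to x_\infty$ and $v_k\to v_\infty$; then $x_\infty\in U_k$ for all $k$. Lower semicontinuity gives $f(x_\infty)\le\lim f(x_k)$, and $G_{p_k}(x_\infty)\ge0$ gives the reverse inequality. Thus $p_\infty:=(x_\infty,v_\infty,\psi_\infty,s_\infty)$ is a state with $\dist(p_\infty,p_k)<\delta_k$ for all $k$. Passing to the limit in (b), we get
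\begin{equation}\label{limb}
G_{p_\infty}(u)\ge\alpha_jm_j(u-x_\infty)\quad\text{for all }u\in U_j\text{ and }j\ge0.
\end{equation}

Since $m_k\ge\nn^2$, we have $A_k\ge-\ve\nn^2$. Write $[\cdot]_k:=[\cdot]_{A_k}$, so that $m_k=e^{s_k}[\cdot]_k^2$. The continuous functions $m_k$ increase to some $m_\infty$. Hence $A_k$ converges both pointwise and epigraphically to
$$
q:=e^{-s_\infty}m_\infty-\nn^2\ge-\ve\nn^2,
$$
which is a generalized quadratic form by Lemma~\ref{lem:compact}. For $F_t:=\Delta_t^2(f+\psi_\infty)(x_\infty|v_\infty)$, inequality \eqref{limb} reads
\begin{equation}\label{low}
F_t(h)\ge A_k(h)-\gamma_k[h]_k^2\quad\text{if }x_\infty+th\in U_k,\qquad\gamma_k:=1-\alpha_ke^{s_k-s_\infty}\to0.
\end{equation}
The right-hand side equals $\alpha_ke^{-s_\infty}m_k(h)-\|h\|^2$, so the lower epi-limit of $F_t$ is at least $q$.

We claim that $F_t$ epi-converges to $q$. Since $\|\psi_\infty\|_Y\le\ve$, Lemma~\ref{lem:Y}(iii) will then show that $(x_\infty,v_\infty-D\psi_\infty(x_\infty))$ is the required pair.

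\medskip\noindent{\bf Step 3: Choice of constants.}
Suppose that the claim fails. Then there are $w\in\dom q$, $\eta\in(0,1]$, and a set $\mathcal T\subset(0,1]$ accumulating at $0$ such that
\begin{equation}\label{gap}
F_t\ge q(w)+2\eta\ \text{ on }B(w,\eta)\quad\text{for }t\in\mathcal T.
\end{equation}
Here $w\ne0$, because $F_t(0)=q(0)=0$. The identity $F_{t/\lambda}(\lambda h)=\lambda^2F_t(h)$ lets us rescale $w,\eta,\mathcal T$ so that $m_\infty(w)\le1/2$. In particular $[w]_k\le1$ for all $k$. Let $C$ be given by Lemma~\ref{lem:barrier} for $w$ and $\eta$.

There are $i,k_0\in\N$ and $\omega\in(0,1/2]$ such that $w\in O_i$ and
\begin{equation}\label{close}
k\ge k_0,\quad h\in O_i,\quad m_k(h)\le m_\infty(w)+\omega\quad\Longrightarrow\quad[h-w]_k\le\frac1{2C}.
\end{equation}
Otherwise, along a subsequence, there would be $h_k\to w$ with $\limsup A_k(h_k)\le q(w)$ and $[h_k-w]_k>1/(2C)$. But $A_k(w)\to q(w)$ and $\liminf A_k((h_k+w)/2)\ge q(w)$. The identity
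$$
A_k(h_k-w)=2A_k(h_k)+2A_k(w)-4A_k\big((h_k+w)/2\big)
$$
would then force $[h_k-w]_k\to0$.

Choose $K\in\N$ with $\ve2^{-i}K/4\ge2C+1$, put $\theta:=\min\{1/(2C),\omega/K\}$, and take $\gamma$ from Lemma~\ref{lem:barrier}. None of these numbers depends on $k$. Now fix $k\ge k_0$ so large that
\begin{equation}\label{k}
\gamma_k\le\gamma,\qquad A_k(w)\le q(w)+\eta,\qquad(V_{k+1}-V_k)+(s_\infty-s_k)+2^{-k}<\gamma.
\end{equation}
Finally, fix $r>0$ with $\overline B(x_\infty,r)\subset U_k$.

\medskip\noindent{\bf Step 4: A new admissible pair.}
Let $t\in\mathcal T$. By \eqref{low}, \eqref{gap}, and \eqref{k}, Lemma~\ref{lem:barrier} applies to $A_k$ and $F:=F_t+\iota_{\overline B(0,r/t)}$. It provides $a,z,y,\xi,\varphi,A'$, which depend on $t$. Define a state $p$ by
$$
x:=x_\infty+tz,\qquad v:=v_\infty+\frac t2y,\qquad\psi:=\psi_\infty+\frac{t^2}2\varphi\Big(\frac{\cdot-x_\infty}t\Big),\qquad s:=s_\infty+2Ca,
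$$
and let $m$ be the profile of $(p,A')$. We check that this pair is $k$-admissible for small $t\in\mathcal T$.

As $k$ is fixed, Lemma~\ref{lem:barrier}(i) bounds $z$, $y$, and $F(z)$ independently of $t$. So $\dist(p,p_\infty)\to0$ and $\sup|\psi-\psi_\infty|\to0$ as $t\downarrow0$. Also $\|\psi-\psi_k\|_Y\le Ca+s_\infty-s_k\le s-s_k$. This gives (a).

Direct substitution shows that
$$
G_p(x+tg)=e^st^2\big(R(g)+\|g\|^2\big)\quad\text{if }x+tg\in\overline B(x_\infty,r),
$$
and $x$ is interior to this ball for small $t$. Since $Ca\le1/2$, we have $e^s(1-Ca)\ge e^{s_\infty}\ge e^{s_k}$. Lemma~\ref{lem:barrier}(iii) therefore gives (c), with the stronger inequality
\begin{equation}\label{gain}
m\ge m_k+Ka\,\xi^2.
\end{equation}

Likewise, Lemma~\ref{lem:barrier}(ii) gives $G_p(u)\ge m_k(u-x)$ on $\overline B(x_\infty,r)$, which proves (b) on this ball. Now let $j\le k$, and let $u\in U_j\cap\dom f$ lie outside the ball. Uniformly in such $u$, as $t\downarrow0$,
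$$
e^{s_\infty-s}G_p(u)-G_{p_\infty}(u)\to0,\qquad m_j(u-x)-m_j(u-x_\infty)\to0.
$$
Since $\alpha_jm_j(u-x_\infty)\ge r^2/2$, inequality \eqref{limb} yields $G_p(u)\ge e^{s-s_\infty}(1-o(1))\,\alpha_jm_j(u-x)$. The factor $e^{s-s_\infty}$ is at least $e^{2\gamma}>1$, so (b) holds for small $t$.

\medskip\noindent{\bf Step 5: The contradiction.}
Let $\mu:=\inf_{O_i}m_k$, so that $\mu\le m_\infty(w)\le1/2$, and take $h\in O_i$. If $m_k(h)>m_\infty(w)+\omega$, then $m(h)\ge\mu+\omega\ge\mu+Ka/4$. Otherwise \eqref{close} gives $\xi(h)\ge1-C[h-w]_k\ge1/2$, and \eqref{gain} again gives $m(h)\ge\mu+Ka/4$. Since $\mu+Ka/4\le1$ and $m\ge m_k$, we obtain
$$
\Psi(m)\ge\Psi(m_k)+\ve2^{-i}Ka/4\ge\Psi(m_k)+(2C+1)a.
$$
By \eqref{k}, the value of $(p,A')$ satisfies
$$
V\ge\Psi(m_k)-s_\infty+a\ge V_k-(s_\infty-s_k)+\gamma>V_{k+1}+2^{-k}.
$$
This contradicts \eqref{max} and proves the claim.
\end{proof}

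An approximate affine support is enough to start the construction.

\begin{Corollary}\label{cor:quant}
There is a constant $C_X$ with the following property. Let $\ox\in\dom f$, $\ov\in X^*$, and $t,\sigma>0$ satisfy $f(\ox+h)\ge f(\ox)+\la\ov,h\ra-\sigma$ for $\|h\|\le t$. Then there is $(x,v)\in\Omega_f$ with $\|x-\ox\|<t$ and
$$
|f(x)-f(\ox)-\la\ov,x-\ox\ra|\le\sigma,\qquad\|v-\ov\|\le\frac{C_X\sigma}t,\qquad d^2f(x|v)\ge-\frac{C_X\sigma}{t^2}\nn^2.
$$
In particular, the projection of $\Omega_f$ to $X$ is dense in $\dom f$, and $\Omega_f$ is $f$-attentively dense in the graph of the regular subdifferential. In $\R^n$ it is $f$-attentively dense in the graph of the limiting subdifferential.
\end{Corollary}
\begin{proof}
After translating, tilting, and scaling, we may assume that $\ox=0$, $\ov=0$, $f(0)=0$, and $t=\sigma=1$. Choose $\psi\in Y$ with $\|\psi\|_Y\le1/4$ such that $f-2b+\psi$ attains its minimum over $\overline B(0,1)$ at some $z$. Then $f(z)-2b(z)\le-3/2$ and $f(z)\ge-1$. Hence $b(z)>0$, so $\|z\|<1$, and also $f(z)\le1/2$. The zero form is thus a subhessian of $f-2b+\psi$ at $z$ for $0$. Theorem~\ref{thm:dense} with a small $\ve$, followed by Lemma~\ref{lem:Y}(iii), gives the estimates with $C_X:=2\|b\|_Y+1$.

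For density in $\dom f$, take $\ov=0$, $\sigma=1$, and small $t$. For a regular subgradient $\ov$, one can let $t\downarrow0$ with $\sigma=o(t)$. Limiting subgradients in $\R^n$ are $f$-attentive limits of regular ones.
\end{proof}

\begin{Remark}
The existence part of \cite[Theorem~1.1]{wang} is the concave case. Let $g$ be convex and continuous on an open set containing a closed ball $D$, and put $f:=-g$ on $D$ and $f:=\infty$ elsewhere. There is $(x,v)\in\Omega_f$ with $x$ interior to $D$. On each fixed ball, the functions $-\Delta_t^2f(x|v)$ with small $t$ are convex and, by \eqref{prox}, uniformly bounded above. Since they vanish at $0$, they are equi-Lipschitz on bounded sets. Epi-convergence of the quotients is then pointwise convergence to a member of $\mathcal Q$, which is a second-order G\^ateaux expansion of $g$ at $x$.
\end{Remark}

\section{Quadratic Bundles}\label{sec:quad}

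The following property replaces prox-regularity.

\begin{Definition}
We say that $f$ has {\em finite level} at $\ox\in\dom f$ for $\ov$ if there are $r>0$ and pairs $(x_k,v_k)$ converging $f$-attentively to $(\ox,\ov)$ such that each $v_k$ is a proximal subgradient of $f$ at $x_k$ with constant $r$.
\end{Definition}

Prox-regularity requires \eqref{prox} for {\em all} $f$-attentively nearby subgradient pairs, on a {\em common} neighborhood. Finite level requires it along {\em one} sequence, which may be constant, on neighborhoods that may shrink. For example, $-|x|$ has finite level at $0$ for $1$, although $1$ is not even a regular subgradient there. Here is the main result.

\begin{Theorem}\label{thm:main}
Let $X$ be a separable $2$-smooth Banach space, and let $f\colon X\to\oR$ be proper and l.s.c.
\begin{itemize}
\item[\rm\bf(i)] If $f$ has finite level at $\ox$ for $\ov$, in particular if $\ov$ is a proximal subgradient at $\ox$, then $\qua f(\ox|\ov)\ne\emptyset$.
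\item[\rm\bf(ii)] For every limiting subhessian $A$ of $f$ at $\ox$ for $\ov$, there is $q\in\qua f(\ox|\ov)$ with $q\ge\frac12A$.
\item[\rm\bf(iii)] If $\ox\in\dom f$ is a local minimizer of $f$, then $\qua f(\ox|0)$ contains a nonnegative form.
\end{itemize}
\end{Theorem}
\begin{proof}
{\bf(i)} Take $r$ and $(x_k,v_k)$ as in the definition. Choose $t_k\downarrow0$ so that \eqref{prox} holds at $(x_k,v_k)$ for $\|h\|\le t_k$. Corollary~\ref{cor:quant} with $\sigma=rt_k^2/2$ gives $(x_k',v_k')\in\Omega_f$ converging $f$-attentively to $(\ox,\ov)$, with $d^2f(x_k'|v_k')\ge-\frac12C_Xr\nn^2$. Lemma~\ref{lem:compact} supplies a member of the bundle.

{\bf(ii)} Apply Theorem~\ref{thm:dense} with $\ve=1/k$ to the subhessians that converge to $A$. This gives $(x_k',v_k')\in\Omega_f$ converging $f$-attentively to $(\ox,\ov)$, with $d^2f(x_k'|v_k')\ge A-\ve_k\nn^2$ and $\ve_k\to0$. The limit supplied by Lemma~\ref{lem:compact} is at least $A$.

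{\bf(iii)} Use (ii) with $A=0$.
\end{proof}

In finite dimensions, (i) and (ii) have converses. For a description of limiting subjets by a different approximation, the Lasry--Lions envelope, see \cite{esw}.

\begin{Theorem}\label{thm:finite}
Let $f\colon\R^n\to\oR$ be proper and l.s.c., let $\ox\in\dom f$, and let $\ov\in\R^n$.
\begin{itemize}
\item[\rm\bf(i)] $\qua f(\ox|\ov)\ne\emptyset$ if and only if $f$ has finite level at $\ox$ for $\ov$.
\item[\rm\bf(ii)] A form $A\in\mathcal Q$ is a limiting subhessian at $\ox$ for $\ov$ if and only if $\frac12A\le q$ for some $q\in\qua f(\ox|\ov)$.
\end{itemize}
\end{Theorem}
\begin{proof}
Only the converses to Theorem~\ref{thm:main} remain. Let $q\in\qua f(\ox|\ov)$ arise from pairs $(x_k,v_k)$, and let $A\le2q$. Epi-convergence and compactness of the unit sphere give $\ve_k\to0$ with
$$
A_k:=A-\ve_k\nn^2\le d^2f(x_k|v_k).
$$
Each $A_k$ is a subhessian at $x_k$ for $v_k$. Otherwise there would be $\eta>0$, $t_j\downarrow0$, and unit vectors $h_j\to h$ with $\Delta^2_{t_j}f(x_k|v_k)(h_j)\le A_k(h_j)-\eta$, contradicting the display at $h$. This proves (ii).

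Every generalized quadratic form on $\R^n$ has a minorant $-\frac r2\nn^2$ with $r>0$. So if the bundle is nonempty, then $-r\nn^2$ is a limiting subhessian for some $r$, and $f$ has finite level with constant $r+1$.
\end{proof}

This accounts for the empty bundle of $-|x|^{3/2}$ in \cite[Example~6.12]{kmpv}: that function has no proximal subgradient at $0$, and its second derivative tends to $-\infty$ there.

We finish by showing that the assumptions on the space are sharp. For this we use \cite[Theorem~1.6]{wang}: {\em on every Banach space that is not $2$-smooth there is a $1$-Lipschitz concave function with no proximal subgradient at any point.}

\begin{Theorem}\label{thm:sharp}
For a separable Banach space $X$ the following are equivalent:
\begin{itemize}
\item[\rm\bf(i)] $X$ is $2$-smooth.
\item[\rm\bf(ii)] $\Omega_f\ne\emptyset$ for every proper l.s.c.\ function $f$ on $X$.
\item[\rm\bf(iii)] Every proper l.s.c.\ function on $X$ has a nonempty quadratic bundle at each of its proximal subgradients.
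\end{itemize}
\end{Theorem}
\begin{proof}
Corollary~\ref{cor:quant} and Theorem~\ref{thm:main} show that (i) implies (ii) and (iii). Suppose that (i) fails, and let $g$ be the concave function just quoted, with $g(0)=0$. The nonzero integer multiples of a countable separating family in $X^*\setminus\{0\}$ form a sequence $(\ell_j)$ with $\sup_j\ell_j(x)=\infty$ for all $x\ne0$. Put $L_j:=1+\|\ell_j\|$ and $g_j:=\min\{0,g-\ell_j+1\}$. The function $g_j$ is concave and $L_j$-Lipschitz, and it vanishes on $B(0,1/L_j)$. Hence $|g_j|\le L_j^3\nn^3$. Consider the continuous concave function
$$
f:=-\big(\max\{\ell_1,0\}\big)^2+\sum_{j=1}^\infty2^{-j}L_j^{-3}g_j.
$$
Its proximal subdifferential at $0$ is $\{0\}$, and $d^2f(0|0)=-2(\max\{\ell_1,0\})^2$ is not even. If $x\ne0$, choose $j$ with $g_j(x)<0$. Near $x$, the function $2^{-j}L_j^{-3}g$ is the sum of $f$ and a continuous convex function. A proximal subgradient of $f$ at $x$ would thus give one of $g$. Therefore $\Omega_f=\emptyset$, and both (ii) and (iii) fail.
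\end{proof}

\begin{Example}
Separability cannot be dropped, even for convex $\mathcal C^{1,1}$ functions on Hilbert spaces; compare \cite[Section~3]{bn}. Let $\Gamma$ be uncountable, and let $f(x):=\sum_{i\in\Gamma}(\max\{x_i,0\})^2$ on $\ell^2(\Gamma)$. Every $x$ has a zero coordinate $x_i$. The function $d^2f(x|\nabla f(x))$ then equals $2$ at $e_i$ and $0$ at $-e_i$. Thus $\Omega_f$ and all quadratic bundles of $f$ are empty.
\end{Example}

\section{Conclusions and Future Research}\label{sec:concl}

Prox-regularity is not needed for the envelope characterization of generalized twice differentiability, for the density of this property, or for the existence of quadratic bundles. In $\R^n$ the bundle is nonempty exactly at the pairs of finite level. Among separable Banach spaces, it is nonempty at all proximal subgradients of all l.s.c.\ functions exactly when the space is $2$-smooth.

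Two questions remain. In infinite dimensions we have shown only that finite level is sufficient for a given bundle to be nonempty, because the proof of necessity uses compactness of the unit sphere. An exact pointwise criterion there is open. Also, Theorem~\ref{thm:finite}(ii) links quadratic bundles with the calculus of limiting subhessians in \cite{ip}, and it would be useful to know which sum and chain rules carry over to the bundles themselves.

\end{document}
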